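# Sharp Stability of the Lower-Level Spectral-Gap Condition in Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-based GALET assumes that every singular value of the lower-level Hessian is either zero or at least $\mu$. Dong, Yang, Yao and Zhang showed that this forces the range of the Hessian to be constant, and they built their multiplier update on the resulting range inclusions. We determine how much of this structure survives when "zero" is relaxed to "at most $\eta$".

Suppose that lower-level minima are attained, the relaxed gap holds everywhere, and the Hessian is bounded by $L$ and $L$-Lipschitz. Fix $\kappa=L/\mu>1$ and let $\rho=\eta/\mu$ be small. Over a distance $r$, the worst-case rotation of the leading eigenspace has order $r$ for $r\le\rho$, order $\sqrt{\rho r}$ for $\rho\le r\le1$, and order $\min\{1,\sqrt\rho(1+\log r)\}$ for $r\ge1$. The constants are independent of the dimension. The lower level is therefore strongly convex along one fixed subspace on a very large ball, whose worst-case radius is
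$$\exp\left(\frac{\pi/2+o(1)}{\sqrt{2\rho(1-1/\kappa)}}\right)\qquad(\rho\to0).$$
The matching examples have two lower-level variables and satisfy the Polyak–Łojasiewicz condition. Under a lower-level error bound with constant larger than $\eta$, we also obtain sharp approximate range inclusions within unit distance of the solution set.

## 1 Introduction

The optimistic bilevel problem with upper-level objective $f$ and lower-level (LL) objective $g$ is
$$\min_{x\in\mathbb R^m,\ y\in Y^*(x)}f(x,y),\qquad Y^*(x):=\arg\min_{y\in\mathbb R^n}g(x,y).\tag{1}$$
When $g(x,\cdot)$ is strongly convex, implicit differentiation applies [7]. When it is not, the LL Hessian $H=\nabla^2_{22}g$ may be singular, and a method that solves linear systems with $H$ needs a substitute for invertibility.

GALET [14] uses a global spectral gap: all nonzero singular values of $H(x,y)$ are at least $\mu$. Dong, Yang, Yao and Zhang [5, Lemma 1 and its proof] found that this condition is rigid. Using a lemma of Hartman and Nirenberg [9], they proved under their smoothness assumptions that $\operatorname{Range}H(x,y)$ is a single subspace $S$, and that
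$$\nabla_2g(x,y)\in S,\qquad \operatorname{Range}\nabla^2_{21}g(x,y)\subseteq S.\tag{2}$$
The first inclusion makes the Newton system consistent. The second lets their Newton-based GALET avoid the squared Hessian. In effect, the LL problem is strongly convex along $S$ and constant along $S^\perp$.

Hessians observed in learning have a bulk of small eigenvalues separated from a few large ones, and their leading eigenspace has been reported to move little during training [8]. The small eigenvalues need not vanish exactly [11], so the argument of [5] does not cover this situation.

### 1.1 Motivation and Contributions

Standard perturbation theory [4] bounds the rotation of the leading eigenspace over a distance $r$ by $Lr/(\mu-\eta)$. This bound does not tend to zero with $\eta$, although the rotation vanishes at $\eta=0$. We therefore ask:

*How far does the rigidity behind Newton-based GALET extend when the small eigenvalues are only approximately zero?*

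Our results assume a global approximate gap (Assumption 1), fixed $\kappa>1$ and small $\rho$.

(i) We prove a dimension-free bound on the rotation with linear, square-root and logarithmic regimes (Theorem 3.1). Letting $\rho\to0$ recovers the constant range of [5].

(ii) We construct examples that attain this bound at every distance, up to a factor depending only on $\kappa$ (Theorem 4.1).

(iii) We find the leading constant at large distances. It gives the asymptotically exact logarithm of the radius on which a fixed strongly convex subspace persists (Theorem 3.2 and Corollary 4.2).

(iv) Under an LL error bound, we prove sharp approximate forms of (2) near the solution set. We also bound the GALET residual left by restricting $y$ to a fixed subspace (Theorem 3.3 and Corollary 3.4).

We use several classical ideas. Our change of variables is a version of Minty's Cayley transform [12], and it turns a spectral gap into a near-isometry. The rigidity of near-isometries, and logarithmic spirals as the obstruction to it, go back to John [10]; see also [1, Chapter 14]. Their approximate additivity is known, for example from Vestfrid [13], and we include a short proof. Logarithmic growth of a mixed derivative when the pure second derivatives are bounded is also a classical phenomenon. We know of no earlier estimate under an approximate gap that recovers the rigidity of [5, 9] as $\eta\to0$.

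Other bilevel methods replace the gap by Polyak–Łojasiewicz (PL) type conditions [2, 3]. Our subject is the structure imposed by the gap itself, and we do not claim a new iteration bound.

### 1.2 Notation

We write $w=(x,y)$ and $H(w)=\nabla^2_{22}g(w)$. For $e\in\mathbb R^n$, let $\bar e=(0,e)\in\mathbb R^{m+n}$. Norms are Euclidean for vectors and spectral for matrices. Unless stated otherwise, the positive constants $c,C$, those in $O(\cdot)$ and $\asymp$, and the threshold in "$\rho$ is small" depend only on $\kappa$.

### 1.3 Organization

Section 2 introduces the assumptions and the transform. Sections 3 and 4 state the upper and lower bounds, and Section 5 concludes. The main proofs are in Appendix A.

## 2 Spectral Gaps Beyond Exact Singularity

### 2.1 From Exact to Approximate Gaps

**Assumption 1.** Let $0\le\eta<\mu<L$.

(a) The function $g$ is $C^2$, $\|\nabla^2g\|\le L$, and $\nabla^2g$ is $L$-Lipschitz.

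(b) The set $Y^*(x)$ is nonempty for every $x$.

(c) No singular value of any $H(w)$ lies in $(\eta,\mu)$.

The gap condition of [5, 14] is the case $\eta=0$. Eigenvalues vary continuously and are nonnegative at a minimizer. Hence the spectrum of $H(w)$ lies in $[-\eta,\eta]\cup[\mu,L]$.

Let $P(w)$ be the spectral projector of $H(w)$ for $[\mu,L]$. The largest principal angle between two leading eigenspaces is
$$\theta(w,w'):=\arcsin\|P(w)-P(w')\|.$$
Put $\kappa=L/\mu$, $\rho=\eta/\mu$, and
$$\tau:=\sqrt{2\rho(1-1/\kappa)},\qquad
\omega(r):=\begin{cases}r,&0\le r\le\rho,\\ \sqrt{\rho r},&\rho\le r\le1,\\ \min\{1,\sqrt\rho\,(1+\log r)\},&r\ge1.\end{cases}$$
The function $\omega$ is nondecreasing, and $\omega(tr)\le t\,\omega(r)$ for $t\ge1$.

The range inclusions require one more condition.

**Assumption 2.** For some $\mu_0>\eta$, we have $\|\nabla_2g(x,y)\|\ge\mu_0\operatorname{dist}(y,Y^*(x))$ for all $x,y$.

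**Remark 1.** By smoothness, Assumption 2 implies the PL condition. At $\eta=0$ it holds automatically [5, Lemma 1]. For $\eta>0$, the strict inequality $\mu_0>\eta$ is needed. Indeed, $g=\eta y^2/2-\mu xy/2$ has $\mu_0=\eta$ and $P=0$, but $\nabla^2_{21}g=-\mu/2$.

### 2.2 From Spectral Gaps to Near-Isometries

Let $\mathcal U_\varepsilon$ be the class of $C^2$ functions on $\mathbb R^n$ whose Hessian eigenvalues all have absolute value in $[1-\varepsilon,1+\varepsilon]$. In the next lemma, $x$ is fixed and suppressed.

**Lemma 1.** *Let $\mu=1$ and let $\rho>0$ be small. There are numbers*
$$s\asymp\sqrt\rho,\qquad A=2+O(\sqrt\rho),\qquad\gamma=1+O(\rho),\qquad\varepsilon=\tau+O(\rho)$$
*such that $\chi(\lambda):=A\lambda/(\lambda+s)-\gamma$ maps $[-\rho,\rho]$ onto $[-1-\varepsilon,-1+\varepsilon]$ and $[1,\kappa]$ onto $[1-\varepsilon,1+\varepsilon]$.*

*For $g\in C^2(\mathbb R^n)$ with Hessian spectrum in $[-\rho,\rho]\cup[1,\kappa]$, define*
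$$E(z):=\min_y\Big\{\frac{g(y)}s+\frac12\|y-z\|^2\Big\},\qquad U(z):=AE(z)-\frac\gamma2\|z\|^2.$$
*Then $y\mapsto z=y+\nabla g(y)/s$ is a diffeomorphism, and*
$$\nabla E(z)=z-y,\qquad\nabla^2U(z)=\chi(\nabla^2g(y)).\tag{3}$$
*Thus $U\in\mathcal U_\varepsilon$. Every member of $\mathcal U_\varepsilon$ arises in this way, and $g$ and $E$ have the same minimizers.*

The map $\nabla U$ is a near-isometry, and its Jacobian is within $\varepsilon$ of the reflection $2P-I$. We prove the upper bounds by passing from $g$ to $U$. We construct the long-range examples by passing from $U$ to $g$.

## 3 Stability Analysis

### 3.1 Rotation of the Leading Eigenspace

**Theorem 3.1.** *Suppose Assumption 1 holds with small $\rho>0$, and let $r=\|w-w'\|$. Then*
$$\theta(w,w')\le C\omega(r).\tag{4}$$
*If $r\le1$, every unit vector $e\in\ker P(w)$ also satisfies*
$$\|(\nabla^2g(w')-\nabla^2g(w))\bar e\|\le C\mu\,\omega(r).\tag{5}$$

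A function with an exact gap satisfies Assumption 1 for every small $\eta>0$. For such a function, (4) shows that $P$ is constant.

The next bound has a larger argument in the logarithm, but its coefficient is optimal.

**Theorem 3.2.** *For every $\delta>0$ there is $\rho_0(\kappa,\delta)>0$ such that Assumption 1 with $0<\rho\le\rho_0$ implies*
$$\theta(w,w')\le(1+\delta)\,\tau\log\frac{1+\|w-w'\|}{\rho^2}\qquad\text{for all }w,w'.$$

### 3.2 Range Inclusion and Strongly Convex Reduction

**Theorem 3.3.** *Suppose Assumptions 1 and 2 hold with small $\rho>0$. If $d:=\operatorname{dist}(y,Y^*(x))\le1$, then*
$$\|(I-P(w))\nabla_2g(w)\|\le C\mu\,d\,\omega(d),\qquad\|(I-P(w))\nabla^2_{21}g(w)\|\le C\mu\,\omega(d).\tag{6}$$

Now fix $w^0=(x^0,y^0)$ with $y^0\in Y^*(x^0)$, and put $P_0=P(w^0)$ and $S=\operatorname{Range}P_0$. Restrict the LL variable in (1) to $y^0+S$. The KKT conditions of the restricted stationarity reformulation are
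$$u\in S,\quad P_0\nabla_2g=0,\quad P_0(\nabla_2f-Hu)=0,\quad\nabla_1f-\nabla^2_{12}g\,u=0.\tag{7}$$
We evaluate their solutions with the residuals used in [5, 14]:
$$\mathcal R_x=\|\nabla_1f-\nabla_{12}^2g\,u\|^2,\qquad\mathcal R_u=\|H(\nabla_2f-Hu)\|^2,\qquad\mathcal R_y=g-\min_{y'}g(x,y').$$

**Corollary 3.4.** *Suppose Assumptions 1 and 2 hold with small $\rho>0$, and $\|\nabla_2f\|\le L_{f,0}$. There are $c,C>0$, depending only on $\kappa$ and $\mu_0/\mu$, with the following property. If $(w,u)$ solves (7) and $r=\|w-w^0\|$ satisfies $\omega(r)\le c$, then*
$$\mathcal R_x=\mathcal R_y=0,\qquad\mathcal R_u\le C\mu^2L_{f,0}^2\,\omega(r)^2.$$

Table 1 compares the exact and approximate conditions.

| Quantity | Exact gap [5] | Approximate gap, worst case |
|---|---|---|
| Rotation over distance $r$ | $0$ | $\Theta(\omega(r))$ |
| Gradient defect in (6), $d\le1$ | $0$ | $\Theta(\mu d\,\omega(d))$ |
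| Mixed-derivative defect in (6), $d\le1$ | $0$ | $\Theta(\mu\,\omega(d))$ |
| Radius of strong convexity along the initial eigenspace | $\infty$ | $\exp((\pi/2+o(1))/\tau)$ |

*Table 1. Here $\kappa>1$ is fixed and $\rho$ is small. The two middle rows also use Assumption 2.*

## 4 Extremal Examples

**Theorem 4.1.** *Fix $\kappa>1$ and let $\rho>0$ be small. Each statement below holds for some smooth $g$ with $m=1$ and $n=2$ that satisfies Assumptions 1 and 2 with $\mu_0\ge c\mu$.*

*(a) Given $r>0$, two points at distance at most $r$ satisfy $\theta(w,w')\ge c\,\omega(r)$.*

*(b) Given $d\in(0,1]$ and either inequality in (6), the reverse inequality holds, with $c$ in place of $C$, at a point with $\operatorname{dist}(y,Y^*(x))=d$.*

*(c) Given $\delta>0$ and $\theta_0\in(0,\pi/2]$, the function $g$ is independent of $x$ and has two LL solutions at distance at most*
$$\rho^{-1}\exp\big((1+\delta)\theta_0/\tau\big)$$
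*whose Hessians have rank one and ranges at angle $\theta_0$. In this part, $c$ and the threshold on $\rho$ may also depend on $\delta$.*

In (c), the solution set is a curve that winds into two centers in opposite senses. Thus the constant range is lost for every $\eta>0$, even under the PL condition.

Let $R_*(\rho)$ be the supremum of the radii $R$ with the following property: for every $g$ satisfying Assumption 1, in any dimension, $H(w')$ is positive definite on $\operatorname{Range}P(w)$ whenever $\|w-w'\|\le R$.

**Corollary 4.2.** *For fixed $\kappa>1$, we have $\ \lim_{\rho\downarrow0}\tau\log R_*(\rho)=\pi/2$.*

*Proof.* A unit vector $v\in\operatorname{Range}P(w)$ satisfies $v^\top H(w')v\ge\mu\cos^2\theta(w,w')-\eta$. Fix $a<\pi/2$. Since $\tau\log(1/\rho)\to0$, Theorem 3.2 keeps $\theta$ bounded away from $\pi/2$ up to distance $\exp(a/\tau)$. This gives the lower limit. Theorem 4.1(c) with $\theta_0=\pi/2$ gives the upper limit. ∎

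**Remark 2.** The order in Corollary 3.4 is attained when $r\ge\rho^{-2}$ and $\omega(r)<1$. Take $g_0$ from (c) with $\delta=1$, condition number $\kappa'=(1+\kappa)/2$, and $\theta_0=(\tau'/8)\log r$, where $\tau'$ corresponds to $\kappa'$. Translate its two solutions to $0$ and $y'$, so that $\|y'\|\le r^{3/4}$.

For small $\rho$, the function $g(x,y)=g_0(y+xy'/r)$ satisfies both assumptions. Take $w^0=0$ and $f=L_{f,0}\sin\langle e,y\rangle$, where $e\perp S$ is a unit vector. Then $(x,y,u)=(r,0,0)$ solves (7) and has $\mathcal R_u\ge\mu^2L_{f,0}^2\sin^2\theta_0$.

## 5 Concluding Remarks

The structure behind Newton-based GALET is stable, but eigenvalues of relative size $\rho$ cause rotations of order $\sqrt\rho$ at unit distance. These rotations accumulate only logarithmically. A global gap with small $\rho$ therefore still forces strong convexity along a fixed subspace, out to an exponentially large radius.

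We have not determined the dependence on $\kappa$ in Theorem 3.1, or the exact rotation rate at fixed $\rho$. Sharp estimates when the gap holds only on a bounded region also remain open.

## Appendix A. Proofs of Main Results and Auxiliary Lemmas

Dividing $g$ by $\mu$, we assume throughout that $\mu=1$, $L=\kappa$ and $\eta=\rho$. We use two standard results.

- **Hadamard's theorem** [6]. A $C^1$ map $\mathbb R^n\to\mathbb R^n$ with uniformly bounded inverse Jacobian is a diffeomorphism.
- **The Davis–Kahan theorem** [4]. In our setting it gives $\|P(w)-P(w')\|\le\|H(w)-H(w')\|/(1-\rho)$.

### A.1 The Transform

**Proof of Lemma 1.** For $s>\rho$, the images of the two intervals under $\lambda\mapsto\lambda/(\lambda+s)$ have lengths
$$\frac{2\rho s}{s^2-\rho^2}\qquad\text{and}\qquad\frac{s(\kappa-1)}{(1+s)(\kappa+s)}.$$
Equating them gives a quadratic equation with a root $s=\sqrt{2\rho\kappa/(\kappa-1)}+O(\rho)$. The midpoints of the images are then $O(\rho)$ and $1+O(\sqrt\rho)$. Choose $A,\gamma$ to send these midpoints to $-1$ and $1$. The common half-length becomes $(2\rho/s)(1+O(\sqrt\rho))=\tau+O(\rho)$.

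The function $g/s+\|\cdot\|^2/2$ is strongly convex, so its gradient $y\mapsto z$ is a diffeomorphism. Differentiating the envelope gives $\nabla E=z-y$ and $\nabla^2E=I-(I+\nabla^2g/s)^{-1}$. This proves (3). The equality of the minimizer sets follows from the definition of $E$.

Conversely, take $U\in\mathcal U_\varepsilon$ and set $E=(U+\gamma\|\cdot\|^2/2)/A$. Then $\nabla^2E\preceq\frac\kappa{\kappa+s}I$, so
$$g(y):=s\max_z\{E(z)-\tfrac12\|z-y\|^2\}$$
is defined by a strongly concave problem. Its maximizer satisfies $y=z-\nabla E(z)$. Hence $\nabla g(y)=s(z-y)$ and $\nabla^2g(y)=\chi^{-1}(\nabla^2U(z))$. The envelope of this $g$ at $z$ is $g(y)/s+\|y-z\|^2/2=E(z)$. ∎

**Lemma 2.** *Let $U\in\mathcal U_\varepsilon$ with $\varepsilon\le1/2$, and suppose $F:=\nabla U$ satisfies $F(0)=0$. Then $F$ is a bijection that changes distances by factors in $[1-\varepsilon,1+\varepsilon]$. The following estimates hold with absolute constants.*

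*(a) If $\|a_i\|\le h$ and $\sum_ic_ia_i=0$, then $\|\sum_ic_iF(a_i)\|\le C\varepsilon h\sum_i|c_i|$.*

*(b) For unit $a$ and $k,k'>0$, $\ \|F(ka)/k-F(k'a)/k'\|\le C\varepsilon(1+|\log(k'/k)|)$.*

*(c) For $\|a\|,\|b\|\le h$, the symmetric expression $Q(a,b):=\frac14\sum_{i,j=\pm1}ij\,U(ia+jb)$ equals $\langle F(a),b\rangle+O(\varepsilon h^2)$.*

*(d) $\|F(F(a))-a\|\le C\varepsilon\|a\|$.*

*(e) Put $q=F(z+p)-F(z)$ and $D(z,p)=U(z+p)-U(z)-\langle F(z),p\rangle$. For $\sigma=\pm1$,*
$$\Big|D(z,p)-\frac\sigma2\|p\|^2\Big|\le\frac\varepsilon2\|p\|^2+\|q-\sigma(1-\varepsilon)p\|^2.$$

*Proof.* Hadamard's theorem and the bounds on the Jacobians of $F$ and $F^{-1}$ give the first assertion. Polarization then yields
$$|\langle F(a),F(b)\rangle-\langle a,b\rangle|\le9\varepsilon h^2\qquad(\|a\|,\|b\|\le h).\tag{8}$$

(a) Suppose $\xi=\sum_ic_iF(a_i)\ne0$. Choose $b$ with $F(b)=h\xi/(2\|\xi\|)$, so that $\|b\|\le h$. Summing (8) gives $h\|\xi\|/2\le9\varepsilon h^2\sum_i|c_i|$.

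(b) Apply (a) to successive scales with ratio at most two.

(c) Write $Q(a,b)=\frac14\int_{-1}^1\langle F(a+tb)-F(-a+tb),b\rangle\,dt$. By (a), the difference in the integrand is $2F(a)+O(\varepsilon h)$.

(d) Let $\|b\|=\|a\|$. By (c), the symmetry of $Q$, and (8),
$$\langle F(F(a)),b\rangle=\langle F(a),F(b)\rangle+O(\varepsilon\|a\|^2)=\langle a,b\rangle+O(\varepsilon\|a\|^2).$$

(e) Replacing $U$ by $-U$ if necessary, take $\sigma=1$. Smoothness gives $D\le(1+\varepsilon)\|p\|^2/2$. For the lower bound, integrate along $\xi(t)=F^{-1}(F(z+p)-tq)$:
$$\langle q,p\rangle-D=-\int_0^1t\langle q,\xi'(t)\rangle\,dt\le\frac{\|q\|^2}{2(1-\varepsilon)}.$$
Completing the square gives
$$D\ge\frac{1-\varepsilon}2\|p\|^2-\frac{\|q-(1-\varepsilon)p\|^2}{2(1-\varepsilon)}.\qquad∎$$

For $w=(x,y)$, let $U_x$ be the transform of $g(x,\cdot)$ and let $z=y+\nabla_2g(w)/s$. Define
$$F_w(\Delta):=\nabla U_x(z+\Delta)-\nabla U_x(z),\qquad q_w(p):=\nabla_2g(x,y+p)-\nabla_2g(x,y).$$
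Lemma 2 applies to $F_w$. An increment $p$ in $y$ corresponds to the increment $\Delta=p+q_w(p)/s$ in $z$, and $\|p\|\le2\|\Delta\|$. By (3), $F_w(\Delta)=(A-\gamma)\Delta-Ap$. Therefore
$$p=\tfrac12(\Delta-F_w(\Delta))+O(\varepsilon\|\Delta\|).\tag{9}$$

### A.2 The Three Regimes

Fix a unit vector $e\in\mathbb R^n$. We measure the curvature in direction $e$ at scale $k$ by
$$N_w(k):=\sqrt\rho+\frac{\|q_w(ke)\|}k\quad(k>0),\qquad N_w(0):=\sqrt\rho+\|H(w)e\|.$$

**Lemma 3.** *For $k,k'>0$, we have $N_w(k')\le C\big(N_w(k)+\sqrt\rho\,|\log(k'/k)|\big)$.*

*Proof.* By Lemma 2(b), it suffices to prove
$$N_w(k)\asymp\sqrt\rho+\|F_w(ke)/k+e\|.$$
Let $p=ke$ and $\Delta=p+q_w(p)/s$, so that $\varepsilon\|\Delta\|\le CkN_w(k)$. Apply $F_w$ to (9) and use Lemma 2(a),(d):
$$F_w(p)=\tfrac12(F_w(\Delta)-\Delta)+O(\varepsilon\|\Delta\|)=-p+O(kN_w(k)).$$

Conversely, let $p'$ be the increment in $y$ that corresponds to $\Delta=p$. By (9), $\|p-p'\|\le\|F_w(p)+p\|/2+C\varepsilon k$. Since $q_w(p')=s(p-p')$, we also have $\|q_w(p)\|\le(s+\kappa)\|p-p'\|$. ∎

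The next lemma controls small scales through the Lipschitz Hessian. Define
$$G_k(w):=\frac{g(w+k\bar e)-g(w)}k,\qquad\psi_k:=G_k-G_{k/2}.$$
Telescoping gives
$$\nabla^2g\,\bar e=\nabla G_k-\sum_{i\ge0}\nabla\psi_{k/2^i}.\tag{10}$$

**Lemma 4.** *Let $h=(bk^2)^{1/3}$. Suppose $|e^\top He|\le b$ on $\{w+v+t\bar e:\|v\|\le h,\ 0\le t\le k\}$. Then*
$$\|\nabla\psi_k(w)\|\le C(b^2k)^{1/3},\qquad\|\nabla^2\psi_k(w)\|\le C(b/k)^{1/3},$$
*and $|N_w(k)-N_w(0)|\le C(b^2k)^{1/3}$.*

*Proof.* The function $k\psi_k$ is a second difference along $\bar e$ with step $k/2$. Hence $|\psi_k|\le bk/4$ on the ball of radius $h$ about $w$. The Hessian of $\psi_k$ is $4\kappa/k$-Lipschitz. Its quadratic Taylor polynomial at $w$ is therefore bounded on this ball by $bk/4+Ch^3/k\le Cbk$.

The odd and even parts of that polynomial give $\|\nabla\psi_k(w)\|\le Cbk/h$ and $\|\nabla^2\psi_k(w)\|\le Cbk/h^2$. These are the first two bounds. They also apply at every scale $k/2^i$, so summing (10) gives the last one. ∎

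Put $\ell=\rho^{-1/2}$, and define the tubes
$$\mathcal T_j:=\{w+v+t\bar e:\ \|v\|\le j,\ 0\le t\le j\ell\},\qquad j\ge1.$$

**Lemma 5.** *We have $\sup_{w'\in\mathcal T_2}N_{w'}(0)\le CN_w(\ell)$ and $N_w(\ell)\le CN_w(0)$.*

*Proof.* Let $T=N_w(\ell)/\sqrt\rho$ and $M_j=\sup_{w'\in\mathcal T_j}N_{w'}(0)/\sqrt\rho$. Both are at least one, and $M_j\le1+\kappa\ell$ for all $j$.

By Lemma 3, $\|q_w(te)\|\le Cj^2T$ for $0\le t\le(j+1)\ell$. For $w'=w+v+t\bar e\in\mathcal T_j$, smoothness gives
$$\|q_{w'}(\ell e)\|\le2\kappa j+\|q_w((t+\ell)e)\|+\|q_w(te)\|.$$
Hence $N_{w'}(\ell)\le Cj^2T\sqrt\rho$.

Every eigenvalue of $H$ satisfies $|\lambda|\le\rho+\lambda^2$. Thus $|e^\top He|\le b:=\rho M_{j+1}^2$ on $\mathcal T_{j+1}$. Take $k_j=\ell/M_{j+1}^4$, so that $bk_j^2\le1$ and $(b^2k_j)^{1/3}=\sqrt\rho$. Lemma 4 gives
$$|N_{w'}(k_j)-N_{w'}(0)|\le C\sqrt\rho\qquad(w'\in\mathcal T_j).\tag{11}$$
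Comparing the scales $k_j$ and $\ell$ by Lemma 3, we obtain
$$M_j\le Cj^2T+C\log M_{j+1}\le C'j^2T+\tfrac12M_{j+1}.$$
The sequence $M_j$ is bounded, so iteration yields $M_2\le CT$. This is the first claim.

For the second claim, use Lemma 3 and (11) with $j=1$ and $w'=w$:
$$T\le CN_w(0)/\sqrt\rho+C\log(CT).$$
The last term is at most $T/2+C'$, and $N_w(0)\ge\sqrt\rho$. ∎

**Proof of Theorem 3.1.** Let $e\in\ker P(w)$ be a unit vector. Then $N_w(0)\le2\sqrt\rho$. By Lemma 5,
$$N_w(\ell)\le C\sqrt\rho,\qquad|e^\top He|\le b:=C\rho\ \text{ on }\mathcal T_2,$$
where we may take $b\ge\rho$.

We will use $\|P(w')e\|\le\|H(w')e\|$ and the following identity for orthogonal projectors:
$$\|P-P'\|=\max\{\|P'(I-P)\|,\ \|P(I-P')\|\}.$$
By symmetry in $w,w'$, a uniform bound on $\|H(w')e\|$ therefore bounds $\sin\theta(w,w')$.

*Case 1: $r\le\rho$.* The Davis–Kahan theorem gives (4), and the Lipschitz Hessian gives (5).

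*Case 2: $\rho\le r\le1$.* Take $k=b^{-1/2}\le\ell$. Lemma 4 applies at every point of the segment $[w,w']$ and at every scale $k_i=k/2^i$. Also $\|\nabla^2G_k\|\le2\kappa/k$. Hence (10) gives
$$\|(\nabla^2g(w')-\nabla^2g(w))\bar e\|\le Cr\sqrt b+C\sum_{i\ge0}\min\{(b^2k_i)^{1/3},\ r(b/k_i)^{1/3}\}.$$
The two sequences in the minimum are geometric, one decreasing and one increasing, with product $br$. The right side is therefore $O(\sqrt{br})$, which proves (5). Since $\|H(w)e\|\le\rho\le\sqrt{\rho r}$, (4) follows.

*Case 3: $r\ge1$.* Lemma 3 gives $N_w(r\ell)\le C\sqrt\rho(1+\log r)$. Smoothness gives $|N_{w'}(r\ell)-N_w(r\ell)|\le2\kappa\sqrt\rho$. Applying Lemmas 5 and 3 at $w'$, we obtain
$$\|H(w')e\|\le CN_{w'}(\ell)\le C\sqrt\rho(1+\log r).$$
Together with $\theta\le\pi/2$, this proves (4). ∎

### A.3 The Sharp Coefficient

Fix $\delta\in(0,1/2)$. Constants in this subsection may also depend on $\delta$. Let $\Theta(t)$ be the arcsine of the projection of $t$ onto $[-\cos\delta,\cos\delta]$. This function is Lipschitz.

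**Lemma 6.** *In the setting of Lemma 2, let $a$ be a unit vector and put $\beta(h):=\langle F(ha),a\rangle/h$. If $\varepsilon$ is small in terms of $\delta$, then*
$$|\Theta(\beta(h_1))-\Theta(\beta(h_0))|\le(1+\delta)\varepsilon\log(h_1/h_0)+C\varepsilon\qquad(0<h_0\le h_1).$$

*Proof.* We will find $\Lambda=\Lambda(\delta)\ge1$ such that the change over any block $[h,h\exp\Lambda]$ is at most $(1+\delta)\varepsilon\Lambda$. Summing over blocks then proves the lemma, with Lemma 2(b) covering the remainder. Replacing $U$ by $U(h\,\cdot)/h^2$, we may assume that the block starts at $1$.

By Lemma 2(b), $\beta$ changes by $O(\varepsilon\Lambda)$ on the block. If $|\beta(1)|>\cos(\delta/2)$, then $\Theta(\beta)$ is constant there for small $\varepsilon$. Otherwise define
$$a_\pm=\tfrac12(a\pm F(a)),\qquad t_\pm=\|a_\pm\|,\qquad e_\pm=a_\pm/t_\pm.$$
The numbers $t_\pm^2=(1\pm\beta(1))/2+O(\varepsilon)$ are bounded away from zero. By Lemma 2(a),(b),(d),
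$$F(he_\pm)/h=\pm e_\pm+O(\varepsilon\Lambda)\qquad(1\le h\le\exp\Lambda).\tag{12}$$
The left side has norm $1+O(\varepsilon)$. Polarization therefore gives $\langle F(he_\pm),e_\pm\rangle/h=\pm1+O(\varepsilon+\varepsilon^2\Lambda^2)$.

Put $J(h)=Q(he_+,he_-)/h^2$. Since $a=t_+e_++t_-e_-$, Lemma 2(a),(c) yields
$$\beta(h)=t_+^2-t_-^2+2t_+t_-J(h)+O(\varepsilon+\varepsilon^2\Lambda^2).\tag{13}$$

Let $z_{ij}=h(ie_++je_-)$ for $i,j=\pm1$. Differentiation gives
$$\begin{aligned}hJ'(h)&=\frac1{4h^2}\sum_{i,j}ij\big[\langle F(z_{ij}),z_{ij}\rangle-2U(z_{ij})\big]\\&=\frac1{4h^2}\sum_{i,j}ij\big[D(z_{ij},-ihe_+)+D(z_{ij},-jhe_-)\big].\end{aligned}$$
The second equality holds because terms depending on only one of $i,j$ cancel.

By (12) and Lemma 2(a),(e), each of the eight terms $D$ equals $h^2/2$ (along $e_+$) or $-h^2/2$ (along $e_-$), with error at most $h^2(\varepsilon/2+O(\varepsilon^2\Lambda^2))$. The main terms cancel, so
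$$|hJ'(h)|\le\varepsilon+O(\varepsilon^2\Lambda^2).$$
Moreover, $2t_+t_-=\sqrt{1-\beta(1)^2}+O(\varepsilon)$. Integrating and using (13), we get
$$|\beta(\exp\Lambda)-\beta(1)|\le\sqrt{1-\beta(1)^2}\,\varepsilon\Lambda+O(\varepsilon+\varepsilon^2\Lambda^3).$$
By Taylor expansion of the arcsine, $\Theta(\beta)$ changes by at most $\varepsilon\Lambda+O(\varepsilon+\varepsilon^2\Lambda^3)$. The constants here do not depend on $\Lambda$. Choose $\Lambda$ large and then $\varepsilon$ small. ∎

**Proof of Theorem 3.2.** Assume $\theta=\theta(w,w')>0$, and put $K=2P(w)-I$ and $K'=2P(w')-I$. After exchanging the points if necessary, $K-K'$ has a unit eigenvector $a$ with eigenvalue $2\sin\theta$. The matrices $K-K'$ and $K+K'$ anticommute, so $a^\top(K+K')a=0$. Hence
$$a^\top Ka=\sin\theta,\qquad a^\top K'a=-\sin\theta.$$

Define $\beta_w$ and $\beta_{w'}$ from $F_w$, $F_{w'}$ and $a$. The projector is $O(1)$-Lipschitz in $z$, and $\|\nabla^2U_x-(2P-I)\|\le\varepsilon$. At the scale $h_0=\varepsilon$, this gives
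$$\beta_w(h_0)=\sin\theta+O(\varepsilon),\qquad\beta_{w'}(h_0)=-\sin\theta+O(\varepsilon).$$

Let $r=\|w-w'\|$. The two transformed base points are $O(r/s)$ apart. For fixed $z$, strong convexity shows that the minimizer defining $E$ moves by at most $\kappa r/(s-\rho)$ when $x$ changes to $x'$. Consequently $\sup_\Delta\|F_w(\Delta)-F_{w'}(\Delta)\|\le Cr/\varepsilon$. At the scale $h_1=(1+r)/\rho$, we thus have $|\beta_w(h_1)-\beta_{w'}(h_1)|\le C\varepsilon$.

Applying Lemma 6 at both points yields
$$\min\{\theta,\pi/2-\delta\}\le(1+\delta)\varepsilon\log\frac{1+r}{\rho\varepsilon}+C\varepsilon\le(1+\delta)\varepsilon\log\frac{1+r}{\rho^2}$$
for small $\rho$. The left side is at least $(1-\delta)\theta$, and $\varepsilon/\tau\to1$. Since $\delta$ is arbitrary, the theorem follows. ∎

### A.4 Range Inclusion and Reduction

**Proof of Theorem 3.3.** Let $\hat w=(x,\hat y)$ with $\hat y\in Y^*(x)$. We first show that
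$$\nabla^2g(\hat w)\bar e=0\qquad\text{for all }e\in\ker P(\hat w).\tag{14}$$
This step is a standard consequence of an error bound.

Let $v$ be a unit eigenvector of $H(\hat w)$ with eigenvalue $\lambda\ne0$. By Taylor's theorem, any LL solution $y'$ within $2t$ of $\hat y$ satisfies $\langle v,y'-\hat y\rangle=O(t^2)$ as $t\downarrow0$. Thus $\operatorname{dist}(\hat y+tv,Y^*(x))=t+o(t)$, and Assumption 2 gives $|\lambda|\ge\mu_0>\rho$. It follows that $\ker P(\hat w)=\ker H(\hat w)$.

Next, for a unit $a\in\mathbb R^m$, Assumption 2 provides $y_t\in Y^*(x+ta)$ with $\|y_t-\hat y\|\le\kappa t/\mu_0$. Then
$$0=t\nabla^2_{21}g(\hat w)a+H(\hat w)(y_t-\hat y)+o(t).$$
Projecting onto $\ker H(\hat w)$ and letting $t\downarrow0$ completes the proof of (14).

Now choose $\hat y$ nearest to $y$, and take a unit $e\in\ker P(w)$. By (14) and (4),
$$\|\nabla^2g(\hat w)\bar e\|\le\kappa\|P(\hat w)e\|\le C\omega(d).$$
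Two applications of (5), both based at $w$, give $\|\nabla^2g\,\bar e\|\le C\omega(d)$ on the whole segment $[\hat w,w]$. Evaluating at $w$ proves the second bound in (6). Integrating along the segment proves the first. ∎

**Proof of Corollary 3.4.** Constants may depend on $\mu_0$ here. Theorem 3.1 and (14) give
$$\|H(w')(I-P_0)\|\le C\omega(\|w'-w^0\|)\qquad\text{for all }w'.\tag{15}$$
Let $d=\operatorname{dist}(y,Y^*(x))$. Since $d\le\kappa r/\mu_0$, the segment from $w$ to a nearest LL solution stays within $Cr$ of $w^0$. Integrating (15) along it and using $P_0\nabla_2g(w)=0$, we get
$$\mu_0d\le\|(I-P_0)\nabla_2g(w)\|\le C\omega(r)d.$$
For small $c$ this forces $d=0$. Hence $\mathcal R_y=0$, while $\mathcal R_x=0$ is part of (7).

By (4), $H(w)\succeq I/2$ as a quadratic form on $S$. Therefore $\|u\|\le2L_{f,0}$. The vector $\nabla_2f-Hu$ lies in $S^\perp$ and has norm at most $(1+2\kappa)L_{f,0}$. Applying (15) to it proves the bound on $\mathcal R_u$. ∎

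### A.5 Construction of the Examples

**Proof of Theorem 4.1.**

*Step 1: distances at most one.* Let $0<r\le1$, $k=r^2/\omega(r)\ge r$ and $\lambda=(1+\kappa)/2$. For a small constant $c_0>0$, set
$$g(x,y)=\frac\lambda2y_1^2+c_0r^3\sin\frac xr\,\Big(1-\cos\frac{y_1}r\Big)\sin\frac{y_2}k.$$
All second and third derivatives of the perturbation are $O(c_0)$. Since $\omega(r)^2\le\rho r$, we also have
$$g_{y_1y_2}=O(c_0\omega(r)),\qquad g_{y_2y_2}=O(c_0\rho).$$
The eigenvalues of $H$ are therefore $\lambda+O(c_0)$ and $O(c_0\rho)$. Moreover, $g\ge(\lambda-c_0)y_1^2/2$ and $|g_{y_1}|\ge(\lambda-c_0)|y_1|$. Both assumptions hold for small $c_0$, with $Y^*(x)=\{y_1=0\}$.

At $x=\pi r/2$, the entry $g_{y_1y_2}$ changes from $0$ to $c_0\omega(r)\sin1$ between $y=0$ and $y=(r,0)$. This proves (a) for $r\le1$.

At the points $(0,(r,0))$ and $(\pi r/2,(\pi r,0))$, the projector is $\operatorname{diag}(1,0)$. At the first point $g_{xy_2}=c_0(1-\cos1)\omega(r)$, and at the second $g_{y_2}=2c_0r\omega(r)$. Taking $r=d$ and $r=d/\pi$, respectively, proves (b).

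*Step 2: an extremal profile.* From now on, fix $\delta\in(0,1/4]$ and allow constants to depend on it. Define
$$v_0(z)=z_1z_2\log\max\{|z_1|,|z_2|\}+\tfrac12\operatorname{sign}(z_1z_2)\min\{z_1^2,z_2^2\}.$$
This function is symmetric and odd in each variable. On $0<z_1<z_2$ it equals $z_1z_2\log z_2+z_1^2/2$, with pure second derivatives $1$ and $z_1/z_2$. Its gradient matches across the axes and diagonals. Hence $v_0$ is locally $C^{1,1}$ away from $0$, and $|\partial_{11}v_0|,|\partial_{22}v_0|\le1$ almost everywhere. Also, $v_0-z_1z_2\log\|z\|$ is homogeneous of degree two.

Average $v_0$ over rotations, using a smooth even probability density concentrated near angle zero. This preserves oddness and multiplies $z_1z_2$ by a factor close to one. Divide by that factor. Since $\nabla^2v_0$ is bounded near the unit circle, a sufficiently concentrated density yields
$$v(z)=z_1z_2\log\|z\|+z_1Z(z),\qquad|\partial_{11}v|,\ |\partial_{22}v|\le1+\delta\quad\text{on }\|z\|=1.\tag{16}$$
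Here $Z$ is homogeneous of degree one. It is smooth away from $0$ because the averaged function is smooth there and odd in $z_1$.

*Step 3: one twist.* Let $B\ge1$ and $r_0>0$, and define
$$R=r_0\exp\Big(B+\frac{\theta_0}{(1-2\delta)\varepsilon}\Big).\tag{17}$$
Mollify a piecewise linear function over an interval of length $B$. This gives a smooth $\phi$, equal to $\theta_0/2$ on $(-\infty,\log r_0]$ and to $0$ on $[\log R,\infty)$, with
$$|\phi'|\le(1-2\delta)\varepsilon/2,\qquad|\phi^{(j)}|\le C\varepsilon/B\quad(j=2,3,4).$$
Let $\zeta$ be $z$ rotated by $-\phi(\log\|z\|)$, and put
$$W_\phi(z)=\zeta_1+\phi'(\log\|z\|)Z(\zeta).$$
The function $W_\phi$ is linear near $0$ and equals $z_1$ for $\|z\|\ge R$.

We claim that $U=W_\phi^2-\gamma\|z\|^2/2$ belongs to $\mathcal U_\varepsilon$. To check this at a nonzero point, rescale and rotate so that the point has norm one and $\phi(0)=0$. These operations preserve the Hessian eigenvalues. With $\sigma=\phi'(0)$, Taylor expansion gives
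$$W_\phi=z_1+\sigma\big(z_2\log\|z\|+Z(z)\big)+O(\varepsilon/B+\varepsilon^2)$$
in the $C^3$ norm on $1/2\le\|z\|\le2$. Since $\gamma=1+O(\varepsilon^2)$, it follows that
$$\nabla^2U=\operatorname{diag}(1,-1)+2\sigma\nabla^2v+O(\varepsilon/B+\varepsilon^2).$$
The off-diagonal entries change the eigenvalues by $O(\varepsilon^2)$. By (16), each eigenvalue is therefore within $(1-\delta)\varepsilon+O(\varepsilon/B+\varepsilon^2)$ of $1$ or $-1$. Choosing $B$ large and then $\rho$ small proves the claim.

The same expansion shows that, in the original coordinates,
$$\|\nabla^3U\|\le C\varepsilon/r_0,\qquad\nabla W_\phi=(\cos\phi,\sin\phi)+O(\varepsilon),\tag{18}$$
where $\phi$ is evaluated at $\log\|z\|$.

*Step 4: two twists.* Let $z_*=(0,2R)$ and define
$$W(z)=W_\phi(z)+W_{-\phi}(z-z_*)-z_1.$$
The two disks of radius $R$ have disjoint interiors. Hence $U=W^2-\gamma\|z\|^2/2$ still belongs to $\mathcal U_\varepsilon$. The bounds (18) persist, with the angle $\phi$ replaced by
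$$\varphi(z)=\phi(\log\|z\|)-\phi(\log\|z-z_*\|).$$
Lemma 1 now gives a smooth $g$ with the required spectrum. Its envelope is $E=W^2/A$, so $\arg\min g=\{W=0\}$.

The eigenvalues and spectral projectors of $\nabla^2U$ are $O(\varepsilon/r_0)$-Lipschitz in $z$. Both $\chi^{-1}$ on the two spectral intervals and the map $y\mapsto z$ are $O(1/\varepsilon)$-Lipschitz. Thus $\nabla^2g$ is $O(1/(\varepsilon r_0))$-Lipschitz. Taking $r_0=C/\varepsilon$ with $C$ large establishes Assumption 1.

*Step 5: the error bound.* Let $y=z-\nabla E(z)=z-(2/A)W(z)\nabla W(z)$. By (18), $\|y-z\|\le4\|z-z_c\|$ for each center $z_c\in\{0,z_*\}$. Also,
$$|\varphi(z')-\varphi(z)|\le\varepsilon\sum_{z_c}\Big|\log\frac{\|z'-z_c\|}{\|z-z_c\|}\Big|.$$
Each logarithm has bounded mean over the segment $[z,y]$, because $\log|t|$ is locally integrable. The mean of $\nabla W$ over this segment is therefore $\nabla W(z)+O(\varepsilon)$. It follows that
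$$|W(y)|\le C\varepsilon|W(z)|\le Cs\|\nabla E(z)\|=C\|\nabla g(y)\|.$$
Since $\|\nabla W\|\ge1/2$ everywhere, following the gradient flow of $\pm W$ gives $\operatorname{dist}(y,\{W=0\})\le2|W(y)|$. This proves Assumption 2 with $\mu_0\ge c$, which exceeds $\rho$ when $\rho$ is small.

*Step 6: conclusion.* Both centers are LL solutions, and $y=z$ there. Near them, $W$ is affine with normals at angles $\pm\theta_0/2$. The Hessians of $g$ at the centers thus have rank one, with ranges at angle $\theta_0$. The centers are $2R$ apart. By (17), $r_0=C/\varepsilon$ and $\varepsilon/\tau\to1$, this proves (c) after decreasing $\delta$.

To finish (a), take $\delta=1/4$. The point $z=(R,0)$ has leading eigenvector $(1,0)$ and corresponds to $y=((1-2/A)R,0)$. Hence
$$\|y\|\le C_1\exp(2\theta_0/\varepsilon),\qquad\theta(0,y)=\theta_0/2,$$
for a constant $C_1\ge1$. For $r\ge3C_1^2$, choose $\theta_0=\min\{\pi/2,(\varepsilon/2)\log(r/C_1)\}$. Then $\|y\|\le r$ and $\theta_0\ge c\,\omega(r)$. For $1\le r\le3C_1^2$, use Step 1 with distance one, since $\omega(r)\le C\omega(1)$. ∎
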